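\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Si}{Si}

\title{Approximate Uniformity in Off-Diagonal Convolution Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

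\begin{document}

\begin{abstract}
Two loaded dice with $m$ and $n$ faces have $N=m+n-1$ possible totals. Metya and Mukherjee showed that the least Wasserstein-one distance from the law of the total to the uniform law tends to $1/4$ when $m=n$, and is $O(1/N)$ when $m=2$. We show that the first behaviour is confined to the diagonal: for large $N$ and all $m\ne n$, the distance is at most $N^{-1+1/\log\log N}$. This is optimal up to the constant in front of $1/\log\log N$. Indeed, for $n=2m-1$ and $m$ outside a set of density zero, the distance is at least $N^{-1+c/\log\log N}$ with an absolute $c>0$. We also prove their conjecture that the least $\ell_1$ distance for two dice with $n\ge3$ faces each is $1/(2n-1)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Kelly's problem \cite{Kel50} is to load two ordinary dice so that all eleven totals are equally likely. It cannot be done, and one is led to ask how near one can come. Let $\Delta_{n-1}$ be the set of probability vectors on $\{0,\dots,n-1\}$. Following Metya and Mukherjee \cite{MM26}, consider the model
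$$\cM_{m,n}=\{\bm p*\bm q \mid \bm p\in\Delta_{m-1},\ \bm q\in\Delta_{n-1}\}.$$
Put $N=m+n-1$ and let $\bm u$ be the uniform law on $\{0,\dots,N-1\}$. We study the projection of $\bm u$ in the Wasserstein-one distance for the line metric,
$$w(m,n)=\min_{\bm r\in\cM_{m,n}}W_1(\bm r,\bm u),\qquad W_1(\bm r,\bm u)=\sum_{l}\Big|\sum_{i\le l}(r_i-u_i)\Big|.$$

This problem is solved for two families in \cite[Theorems 3.5 and 4.6]{MM26}:
$$w(2,n)\sim\frac1{4n}\quad(n\text{ even}),\qquad w(n,n)=(n-1)\left(\sqrt{\frac{2n}{2n-1}}-1\right)\longrightarrow\frac14 .$$
The two values differ by a factor of order $N$, and it is not clear which of them is representative. Our main result shows that no unequal pair is much worse than the first, and determines how much worse it can be.

\begin{theorem}\label{thm:main}
Let $m,n\ge2$, and let $N=m+n-1$ exceed a suitable absolute constant.
\begin{enumerate}[label=\textup{(\roman*)}]
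\item If $m\ne n$, then $w(m,n)\le N^{-1+1/\log\log N}$.
\item Suppose that $n=2m-1$, and that some power $Q$ of $4$ satisfies
\begin{equation}\label{eq:digit}
N^{1/3000}\le Q\le N^{1/2000},\qquad \dist(N/Q,\Z)\ge1/4 .
\end{equation}
Then $w(m,n)\ge N^{-1+c/\log\log N}$, where $c=10^{-8}$.
\end{enumerate}
\end{theorem}

For $N\in[x,2x]$, condition \eqref{eq:digit} fails only if a fixed block of order $\log x$ base-four digits of $N$ consists of zeros and threes. It therefore holds for all $m$ outside a set of density zero, and
$$\max_{m\ne n,\ N\le x}N\,w(m,n)=\exp\left(\Theta\Big(\frac{\log x}{\log\log x}\Big)\right).$$
Some arithmetic condition is needed in (ii). If $N=3m-2$ is a power of $4$, dealing the binary digits of a uniform total alternately to the two dice gives $w(m,2m-1)=0$. We do not determine the best constant in front of $1/\log\log N$.

For the upper bound we split the digits of a continuous uniform variable between the dice. The two summands must be smoothed before they can be placed on the integers, and smoothing pushes them out of their permitted ranges. The error made in pulling one summand back is invisible wherever the other is smoothed at a much larger scale. We therefore let the smoothing scale grow in stages with the distance from the endpoints. Squaring the scale at each stage allows all weights to stay nonnegative. There is room for about $\log\log N$ stages, and $r$ stages cost a factor $N^{1/r}$.

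The lower bound shows that this squaring is forced. When $n=2m-1$, a nearly optimal pair must share its leading binary digits alternately, so the law of the total breaks into cells which overlap slightly. As we move towards the total $0$, the ratio of the largest overlap to the smallest is repeatedly replaced by its square root. After $O(\log\log N)$ steps the overlaps are comparable, and this is incompatible with both dice being nonnegative.

The one projection problem left open in \cite{MM26} has a short solution, which we give in Section~\ref{sec:l1}.

\begin{theorem}[{conjectured in \cite[Conjecture 4.7]{MM26}}]\label{thm:l1}
For $n\ge3$, the minimum of $\|\bm r-\bm u\|_1$ over $\bm r\in\cM_{n,n}$ is $1/(2n-1)$.
\end{theorem}

\subsection{Related work}
Krasner and Ranulac \cite{KR37} showed that a factorization of $1+x+\dots+x^{N-1}$ into monic polynomials with nonnegative coefficients has only zeros and ones as coefficients. Exactly fair dice are treated by Chen, Rao and Shreve \cite{CRS97}, Gasarch and Kruskal \cite{GK99} and Morrison \cite{Mor18}. These results decide when $w(m,n)=0$.

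Lewis \cite{Lew67} proved that the independent decompositions of the continuous uniform law come from splitting mixed-radix digits; see also Tortrat \cite{Tor69} and Gabardo and Lai \cite{GL14}. Our construction starts from these decompositions, with radices chosen by variants of the Engel and Pierce algorithms (see \cite{ES91}). Appendix~\ref{app:local} proves an approximate version of one case of Lewis's theorem. Klich \cite[Theorem 4.5]{Kli26} proves a local stability theorem of a different kind, for strictly positive coprime factors of fixed degrees.

For two equal dice, the $\ell_2$ projection is due to Asgarli, Hartglass, Ostrov and Walden \cite{AHOW24}, and the maximum entropy to Kova\v cevi\'c \cite{Kov21}. Apart from the exactly fair cases, the only earlier results on $w(m,n)$ that we know of are the two quoted from \cite{MM26}.

\section{Sampling and digit decompositions}\label{sec:prelim}

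Throughout, $N$ is large and the constants implied by $O(\cdot)$ and $\lesssim$ are absolute. In this section and the next,
$$a=m-1<b=n-1,\qquad k=\lceil10\log N\rceil,\qquad J=\lceil\sqrt{\log_2N}\rceil,$$
and $\lambda$ is the uniform law on $[0,N]$.

\subsection{Sampling}
Write $\|\rho\|$ for the total variation norm of a compactly supported signed measure. If $\rho$ has mass zero, put $\|\rho\|_W=\int|\rho((-\infty,x])|\,dx$. Then $W_1(\mu,\nu)=\|\mu-\nu\|_W$, and
\begin{equation}\label{eq:diam}
\|\rho\|_W\le\|\rho\|\cdot\operatorname{diam}\supp\rho .
\end{equation}
If $E$ is a union of $q$ bounded intervals, and $\pi$ is supported in $[-L,L]$ with mass and mean zero, then
\begin{equation}\label{eq:edges}
\|\bm 1_E*\pi\|_W\le qL^2\|\pi\| .
\end{equation}
Indeed, the primitive of $\bm 1_{[s,t]}*\pi$ is $\Phi(x-s)-\Phi(x-t)$, where $\Phi(x)=\int(x-y)_+\pi(dy)$ satisfies $\|\Phi\|_1\le\frac12\int y^2\,d|\pi|$.

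The next lemma removes the integrality constraint at the price of shortening both ranges by $k$.

\begin{lemma}\label{lem:sample}
Let $\mu,\nu$ be probability measures on intervals of lengths at most $a-k$ and $b-k$ whose midpoints add up to $N/2$. Then $w(m,n)\le W_1(\mu*\nu,\lambda)+O(k^2/N)$.
\end{lemma}
\begin{proof}
After translation we have independent $X\in[k/2,a-k/2]$ and $Y\in[k/2,b-k/2]$ with $X+Y+\frac12\sim\mu*\nu$. Let $g_k$ be the density of a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$. Its integer translates sum to one, so $p_i=\E g_k(i-X)$ and $q_i=\E g_k(i-Y)$ define $\bm p\in\Delta_a$ and $\bm q\in\Delta_b$. The Fourier transform of $g_k$ is $\hat g_k(\xi)=(\sin\pi\xi/\pi\xi)^k$, and Poisson summation gives
$$\Big|\sum_ig_k(i-x)g_k(l-i-y)-g_{2k}(l-x-y)\Big|\le\sum_{j\ne0}\int|\hat g_k(\xi)\hat g_k(j-\xi)|\,d\xi\lesssim(2/\pi)^k\le N^{-4}.$$
Hence $\bm p*\bm q$ is within $O(N^{-2})$ in $W_1$ of the law of $\lfloor X+Y+\frac12+V\rfloor$, where $V$ is independent with density $g_{2k-1}$. Since $\E|\lfloor x+V\rfloor-\lfloor y+V\rfloor|=|x-y|$, this law is within $W_1(\mu*\nu,\lambda)$ of that of $\lfloor U+V\rfloor$, where $U\sim\lambda$. The distribution function of $\lfloor U+V\rfloor$ differs from that of $\bm u$ at only $O(k)$ integers, and by $O(k/N)$ at each.
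\end{proof}

\subsection{Digits}
Given $h_0>0$ and positive integers $q_j$, put $h_j=h_{j-1}/q_j$. A uniform variable on $[0,h_0]$ is the sum of independent \emph{digits} $D_1,\dots,D_l$, with $D_j$ uniform on $\{0,h_j,\dots,h_{j-1}-h_j\}$, and an independent uniform variable on $[0,h_l]$. We use two choices of radices.

\begin{lemma}\label{lem:sparse}
Let $0<h\le N$ and $0\le\ell\le4^{-J}h$. A uniform variable on $[0,h]$ is a sum of two independent nonnegative variables, one of which has an atom of mass at least $2^{-J}$ at zero and has maximum in $[\ell-1,\ell]$.
\end{lemma}
\begin{proof}
If $\ell>0$, use the radices $q=\lceil h/(2\ell)\rceil$ and $2$, and give only the binary digit to the distinguished summand. Continue with $h'=h/(2q)\le\ell$ and $\ell'=\ell-h'$. Since $\ell'/h'=2q\ell/h-1<2\ell/h$, the ratio $\ell/h$ stays at most $2^{-J}$ for $J$ steps, and each of these steps divides $h$ by at least $2^J$. Either $\ell$ reaches zero, or after $J$ steps it is at most $2^{-J^2}N\le1$. Give the remaining uniform variable to the other summand.
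\end{proof}

\begin{lemma}\label{lem:balanced}
Suppose $\min\{a,b-a\}>4^{-J}N$ and let $h_0=N$. There are radices $q_j\ge2$, with $q_1,q_2\le4^J$ and $q_j\le6$ for $j\ge3$, such that $\sum_{j\text{ even}}D_j$ has maximum $a$ and $\sum_{j\text{ odd}}D_j$ has maximum $b+1$.
\end{lemma}
\begin{proof}
Put $x_0=a/N$, $q_j=\lceil3/(5x_{j-1})\rceil$ and $x_j=1-q_jx_{j-1}$. If $0<x_{j-1}\le0.3$, then $0.6\le q_jx_{j-1}\le0.9$. If $0.3\le x_{j-1}<0.5$, then $q_j=2$. Thus $(0,0.4]$ is mapped into $[0.1,0.4]$, while $x_0>0.4$ gives $x_1=(b-a+1)/N\in(4^{-J},0.2)$. This proves the bounds on $q_j$. Finally, $x_{j-1}h_{j-1}=h_j-x_jh_j$ gives $a=(h_1-h_2)+(h_3-h_4)+\cdots$.
\end{proof}

\section{Projections in the $m$-by-$n$ model}

We prove Theorem~\ref{thm:main}(i), dividing the argument according to the size of $s=\min\{a,b-a\}$. Note that $s\ge1$, because $m\neq n$.

\subsection{Very unequal or nearly equal dice}

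\begin{proposition}\label{prop:extreme}
If $1\le s\le4^{-J}N$, then $w(m,n)\lesssim k^22^J/N$.
\end{proposition}
\begin{proof}
First let $s\le2k$. If $s=a$, take $X=0$ and $Y=\min\{U,b\}$ with $U\sim\bm u$, at cost $O(s^2/N)$. Otherwise put $d=\lfloor N/2\rfloor$, and note that $d-a\le s$ and $\lceil N/2\rceil\le b$. For even $N$, uniform laws on $\{0,\dots,d-1\}$ for $X$ and on $\{0,d\}$ for $Y$ give $X+Y\sim\bm u$. For odd $N$, let $X$ have law $(2,\dots,2,1)/N$ on $\{0,\dots,d\}$, and let $Y$ have masses $\frac12,\frac14,\frac14$ at $0,d,d+1$. The law of $X+Y$ is then $\bm u$ with mass $1/(4N)$ moved from $N-1$ to $N$. In both cases, replacing $X$ by $\min\{X,a\}$ costs $O(s^2/N)$.

Now let $s>2k$. If $s=a$, apply Lemma~\ref{lem:sparse} with $h=N$ and $\ell=a-k$. Otherwise apply it with $h=N/2$ and $\ell=b-k-N/2$, and add to the distinguished summand an independent uniform variable on $\{0,N/2\}$. In either case $\lambda$ is the law of an independent sum in which the distinguished summand satisfies the length condition of Lemma~\ref{lem:sample}. The other summand has density at most $2^{J+1}/N$, and its range is too long by at most $2k+2$. Projecting it onto the concentric interval of the permitted length costs $O(k^22^J/N)$, and Lemma~\ref{lem:sample} applies.
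\end{proof}

\subsection{The remaining proportions}
Put
$$r=\lfloor\tfrac54\log\log N\rfloor,\qquad L_0=k^{40},\qquad L_i=k^8L_{i-1}^2,\qquad L=4L_r .$$
Since $k^8L_r=k^{48\cdot2^r}$ and $\frac54\log2<0.9$, we have $L\le\exp((\log N)^{0.9})$. Let $\gamma_\sigma$ be the law of a sum of $k$ independent uniform variables on $[-\sigma,\sigma]$. We need a sequence of increasingly smooth kernels in which each change is invisible to the later kernels, while the first kernel has almost no left tail.

\begin{lemma}\label{lem:kernels}
There are probability measures $K_0,\dots,K_{r+1}$ on $[-L,L]$ with mean zero such that, with $\Lambda_i=K_{i-1}-K_i$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $K_0$ is supported in $[-k,\infty)$, and $K_0\ge\frac12L_0^{-2}\bm 1_{[0,L_0/2]}\,dx$;
\item $\|\Lambda_i*\gamma_{L_i}\|\lesssim N^{-10}$ for $1\le i\le r$;
\item for $0\le i<\min\{j,r\}$, $K_j$ is the convolution of $\gamma_{L_i}$ with a probability measure.
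\end{enumerate}
\end{lemma}
\begin{proof}
The law $Z_i=(1-L_i^{-1})\delta_0+L_i^{-2}\bm 1_{[0,L_i]}\,dx$ has mean $\frac12$. For $1\le i\le r$ put $S_i=Z_i*\gamma_{L_{i-1}}$. Taylor's formula gives, for every polynomial $P$,
$$\Big|\int P\,d(S_i-Z_i)\Big|\le kL_{i-1}^2\max_{[-kL_{i-1},\,L_i+kL_{i-1}]}|P''| .$$
By Lemma~\ref{lem:moments}, some function $f_i$ on $[0,L_i]$ has the same moments of order less than $k$ as $S_i-Z_i$, and satisfies $|f_i|\lesssim k^7L_{i-1}^2L_i^{-3}=k^{-1}L_i^{-2}$. So $R_i=Z_i+f_i\,dx$ is a probability measure on $[0,L_i]$ sharing those moments with $S_i$. Define
\begin{align*}
K_i&=\delta_{-(r+1)/2}*Z_0*S_1*\dots*S_i*R_{i+1}*\dots*R_r\qquad(0\le i\le r),\\
K_{r+1}&=\gamma_{L_0}*\dots*\gamma_{L_{r-1}} .
\end{align*}
Part (a) holds because $R_1*\dots*R_r$ is supported in $[0,\infty)$ and has mass at least $\frac12$ at zero. Part (b) is Lemma~\ref{lem:highpass} applied to $R_i-S_i$. Part (c) is visible from the definition.
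\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
By Proposition~\ref{prop:extreme} we may assume $s>4^{-J}N$. Let $\mu$ and $\nu$ be the laws of the even and odd digit sums in Lemma~\ref{lem:balanced}. They are symmetric laws on $[0,a]$ and $[0,b+1]$, and $\mu*\nu=\lambda$.

From $h_2\ge16^{-J}N$ onwards, consecutive scales $h_l$ have ratio at most six. We can therefore choose among them $H_1\le\dots\le H_{r+1}=h_2$ with
$$2L\le H_1\le12L,\qquad H_{i+1}/H_i\le6N^{1/r}.$$
Let $\mu_i,\nu_i$ be the restrictions of $\mu,\nu$ to $[0,H_i]$. If $H_i=h_l$, this restriction prescribes that the digits of index at most $l$ vanish. In particular $\|\mu_1\|\|\nu_1\|=H_1/N$.

\emph{Smoothing.} Let a star denote reflection about $a/2$, and put
$$\mu^\circ=\mu*K_{r+1}+\sum_{i=1}^{r+1}\big(\mu_i*\Lambda_i+(\mu_i*\Lambda_i)^\star\big).$$
Summation by parts writes $\mu^\circ$ as the sum of $\mu_1*K_0+\sum_{i=1}^r(\mu_{i+1}-\mu_i)*K_i$, its reflection, and $(\mu-\mu_{r+1}-\mu_{r+1}^\star)*K_{r+1}$. Thus $\mu^\circ$ is a probability measure. Only $\mu_1*K_0$ and its reflection have mass outside $[k,a-k]$.

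\emph{Restoring the range.} Let $\pi$ be the restriction of $\mu_1*K_0$ to $[-k,k)$, so that $\|\pi\|\le\mu[0,2k]$. For $l\ge2$ we have $\mu[0,h_{l+2}]\le\frac12\mu[0,h_l]$ and $h_{l+2}\ge h_l/36$. As $2^6>36$, it follows that $\|\pi\|\lesssim k^{-6}\mu[0,k^{38}]$. Moreover $|\int P\,d(\pi-\|\pi\|\delta_k)|\le2k\|\pi\|\max_{[-k,k]}|P'|$. Lemma~\ref{lem:moments} gives a function $f$ on $I=[k^{38},L_0/2]$ with the same moments of order less than $k$ as $\pi-\|\pi\|\delta_k$, and with
$$|f|\lesssim k^5\|\pi\|L_0^{-2}\lesssim k^{-1}L_0^{-2}\mu[0,k^{38}].$$
By Lemma~\ref{lem:kernels}(a), $\mu_1*K_0$ dominates $|f|\,dx$. Hence, with $e_\mu=\|\pi\|\delta_k-\pi+f\,dx$, the measure $\tilde\mu=\mu^\circ+e_\mu+e_\mu^\star$ is a probability measure on $[k,a-k]$. We have $\|e_\mu\|\le3\|\mu_1\|$, and Lemma~\ref{lem:highpass} gives $\|e_\mu*\gamma_{L_0}\|\lesssim N^{-10}$. Construct $\tilde\nu$ on $[k,b+1-k]$ in the same way.

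\emph{The error.} Give index $0$ to $e_\mu$, index $i$ to $\mu_i*\Lambda_i$, and index $r+1$ to $\mu*K_{r+1}$. Do the same for the reflected terms and for $\tilde\nu$. Expanding $\tilde\mu*\tilde\nu$ gives $O(r^2)$ products. Consider one with indices $i\le j$.

If $j\ge i+2$, the term of index $j$ has $\gamma_{L_i}$ as a factor, by Lemma~\ref{lem:kernels}(c). The product has mass zero and norm $O(N^{-10})$, so it contributes $O(N^{-9})$ by \eqref{eq:diam}.

If $i=0$ and $j\le1$, the product has mass zero, norm $O(H_1/N)$ and support of diameter $O(L)$. It contributes $O(L^2/N)$.

In the remaining cases $1\le i\le j\le i+1$. Prescribing the digits of one summand up to index $l$, and those of the other up to index $l'\ge l$, restricts $\lambda$ to a union of at most $h_l/h_{l'}$ intervals. So the product is $N^{-1}\bm 1_E*\pi'$, where $E$ is a union of at most $6\cdot16^JN^{1/r}$ intervals, and $\pi'$ is supported in $[-2L,2L]$ with $\|\pi'\|\le4$. The measure $\pi'$ has mass and mean zero, except in the product $\lambda*K_{r+1}*K_{r+1}$. There it has these properties once we subtract $\lambda$. Thus \eqref{eq:edges} applies to all these terms.

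Altogether,
$$W_1(\tilde\mu*\tilde\nu,\lambda)\lesssim r^216^JL^2N^{-1+1/r}=N^{-1+(0.8+o(1))/\log\log N},$$
and Lemma~\ref{lem:sample} finishes the proof.
\end{proof}

\section{Projections in the $m$-by-$(2m-1)$ model}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(ii). The notation of the last two sections is released, as is the letter $n$. Let $N=3m-2$ satisfy \eqref{eq:digit}, and put
$$\eps=N^{c/\log\log N},\quad r=\lceil600\log\log N\rceil,\quad K=4^{2r+1}Q,\quad h=N/K,\quad\tau=N^{-1/100}.$$
Thus $N^{1/3000}\le K\le N^{1/1000}$, and $\eps$ exceeds every fixed power of $\log N$. Suppose, for a contradiction, that independent $X\in\{0,\dots,m-1\}$ and $Y\in\{0,\dots,2m-2\}$ satisfy
\begin{equation}\label{eq:hyp}
W_1(X+Y,\bm u)\le\eps/N .
\end{equation}

\subsection{Cells and junctions}
Let $\cA$ be the set of integers in $[0,K)$ whose base-four digits are all $0$ or $1$, and let $\cB=\{2a\mid a\in\cA\}$. Each integer in $[0,K)$ is uniquely $a+b$ with $a\in\cA$ and $b\in\cB$. The following is proved in Appendix~\ref{app:local}.

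\begin{proposition}\label{prop:local}
Under \eqref{eq:hyp}, outside an event of probability at most $N^{-3/2}$,
$$X\in h\cA+[-2\tau N,\,h/3+2\tau N],\qquad Y\in h\cB+[-2\tau N,\,2h/3+2\tau N].$$
\end{proposition}

Restrict the laws of $X$ and $Y$ to the intervals indexed by $a$ and $b$, and translate by $-ha$ and $-hb$, to get measures $\mu_a$ and $\nu_b$. The \emph{cell}
$$\rho_{a+b}=N\,\mu_a*\nu_b*\bm 1_{[0,1)}$$
is a nonnegative function supported in $[-B,h+B]$, where $B=5\tau N=o(h)$. Define $\cE$ by
$$\sum_{n=0}^{K-1}\rho_n(x-nh)=\bm 1_{[0,N)}(x)+\cE(x).$$
Then $\cE=D'-\cE_1$, where $D$ interpolates linearly $N$ times the difference of the distribution functions in \eqref{eq:hyp}, and $\cE_1\ge0$ accounts for the discarded event. Both vanish outside $[0,N]$, and
\begin{equation}\label{eq:noise}
\|D\|_1\le\eps,\qquad\|D'\|_1\le2\eps,\qquad\|\cE_1\|_1\le N^{-1/2}.
\end{equation}

We call an integer $0\le n\le K$ a \emph{junction}, since cells $n-1$ and $n$ meet near $nh$. Put $\sigma=(\log N)^2/h$ and $\beta=\sigma B$, so that $\beta K\le N^{-1/200}$. With the conventions $\rho_K=\bm 1_{[0,\infty)}$ and $\rho_{-1}=\bm 1_{(-\infty,h)}$, define
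\begin{gather*}
u_n(x)=(\rho_n(x)-\bm 1_{x\ge0})e^{-\sigma x},\qquad v_n(x)=(\bm 1_{x<0}-\rho_{n-1}(x+h))e^{\sigma x},\\
s_n=\|u_n\|_1,\qquad\omega_n=N^{-10}+\int_{-h/2}^{h/2}|\cE(x+nh)|\,dx .
\end{gather*}
We call $s_n$ the \emph{width} of the junction. Note that $u_K=0$ and $\sum_n\omega_n\le4\eps$.

\begin{lemma}\label{lem:basic}
The following hold for all junctions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u_n\ge0$ on $(-\infty,0)$, $\int_0^\infty(u_n)_+\le\omega_n$, and $\int_I|u_n|\le2|I|+2\omega_n$ for each interval $I$.
\item $s_n\lesssim B$ and $\|u_n-v_n\|_1\lesssim\omega_n+\beta s_n$.
\item $s_n\ge\frac12\dist(nh,\Z)$.
\item $u_0$ vanishes on $(-\infty,0)$, $u_0\ge-1$, $s_0\le\omega_0$, and $|\int u_0|\le1/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
The parts of $u_n$ and $v_n$ in $|x|>h/2$ have $L^1$ norm at most $N^{-10}$, by the choice of $\sigma$. On $|x|\le h/2$ we have $\rho_n(x)+\rho_{n-1}(x+h)=1+\cE(x+nh)$, and so
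$$0\le\rho_n(x)\le1+|\cE(x+nh)|,\qquad u_n(x)e^{\sigma x}-v_n(x)e^{-\sigma x}=\cE(x+nh).$$
Also $u_n=0$ for $x<-B$, $v_n=0$ for $x>B$, and $e^{\pm\sigma x}=1+O(\beta)$ for $|x|\le B$. These facts give (a) and (b). For (c), $\rho_n$ is constant on each interval of $\Z+[0,1)-nh$, whereas $\bm 1_{x\ge0}$ jumps at zero. For (d), $\rho_0$ vanishes on $(-\infty,0)$ because $X,Y\ge0$, and $u_0(x)=\cE(x)e^{-\sigma x}$ on $[0,h/2]$. Integration by parts and \eqref{eq:noise} give $|\int u_0|\le\sigma\eps+2N^{-1/2}\le1/\eps$.
\end{proof}

Write $\hat u(\theta)=\int u(x)e^{-\ii\theta x}dx$. The signs in Lemma~\ref{lem:basic}(a) allow low frequencies to control the width. This is the source of the square root.

\begin{lemma}\label{lem:gain}
Let $0<\Theta\le1$ and $\Theta s_n\le1$. If $|\hat u_n-\hat u_{n'}|\le\eta$ on $[0,\Theta]$, then
$$\Theta s_n^2\lesssim s_{n'}+\omega_n+\eta\log N .$$
\end{lemma}
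\begin{proof}
The function $\Si(y)=\int_0^yt^{-1}\sin t\,dt$ is odd and bounded, and $\Si(y)\gtrsim\min\{y,1\}$ for $y>0$. Put
$$F_n=-\int u_n(x)\Si(\Theta x)\,dx=\int_0^\Theta\operatorname{Im}\hat u_n(\theta)\,\frac{d\theta}\theta .$$
By Lemma~\ref{lem:basic}(a), $F_n\ge\int|u_n(x)\Si(\Theta x)|\,dx-O(\omega_n)$, and $|u_n|$ has mass at least $s_n/2-2\omega_n$ in $|x|\ge s_n/8$. Hence $\Theta s_n^2\lesssim|F_n|+\omega_n$. Clearly $|F_{n'}|\lesssim s_{n'}$. Frequencies below $N^{-12}$ contribute $O(N^{-10})$ to $F_n$ and $F_{n'}$, since $\int|xu_n(x)|\,dx\lesssim N^2$ for every $n$. The other frequencies contribute $O(\eta\log N)$ to $F_n-F_{n'}$.
\end{proof}

\subsection{The constraints from independence}
Put $z=\sigma+\ii\theta$ and $z'=-\sigma+\ii\theta$. For $n=a+b<K$,
\begin{equation}\label{eq:rankone}
1+z\hat u_n(\theta)=z\int\rho_n(x)e^{-zx}dx,\qquad1+z'\hat v_{n+1}(\theta)=-z'\int\rho_n(x+h)e^{-z'x}dx .
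\end{equation}
Each right side is a function of $a$ times a function of $b$.

By Lemma~\ref{lem:basic}(b) there is an absolute $0<c_1\le1/16$ such that $|z|\|u_n\|_1$ and $|z|\|v_n\|_1$ are at most $\frac12$ whenever
\begin{equation}\label{eq:admissible}
s_n\le S,\qquad\omega_n\le S,\qquad|\theta|\le c_1/S .
\end{equation}
For such $n$ and $\theta$ define, with principal logarithms,
$$\ell_n=z^{-1}\log(1+z\hat u_n(\theta)),\qquad\ell'_n=(z')^{-1}\log(1+z'\hat v_n(\theta)).$$
From $z^{-1}\log(1+zy)=\int_0^1y(1+tzy)^{-1}dt$, from $z\hat u_n=e^{z\ell_n}-1$, and from $\sigma s_n\lesssim\beta$, we get
\begin{equation}\label{eq:logs}
|\ell_n|\le2s_n,\qquad|\ell_n-\ell_n'|\lesssim\omega_n+\beta s_n,\qquad|\hat u_n(\theta)-\hat u_{n'}(\theta)|\le2|\ell_n-\ell_{n'}| .
\end{equation}

Let $g\le K$ be a power of four, and let $a\in\cA$ and $b\in\cB$ range over multiples of $g$. Both $F(a,b)=\ell_{a+b}$ and $F(a,b)=\ell'_{a+b+g}$ satisfy
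\begin{equation}\label{eq:rectangle}
F(a,b)+F(a',b')=F(a,b')+F(a',b)
\end{equation}
whenever the four terms are defined. This follows from \eqref{eq:rankone}, because all the logarithms have imaginary part at most $\pi/6$ in absolute value. For the second function, use $a+b+g-1=(a+\frac{g-1}3)+(b+\frac{2(g-1)}3)$.

\begin{lemma}\label{lem:affine}
Let $g$ and $M$ be powers of four with $4g\le M\le K$, and let $n_0\in[0,K)$ be a multiple of $M$. Suppose \eqref{eq:admissible} holds for every multiple of $g$ in $[n_0,n_0+M]$. Then, for every multiple $n$ of $4g$ in $[0,M]$,
$$\Big|\ell_{n_0+n}-\ell_{n_0}-\frac nM(\ell_{n_0+M}-\ell_{n_0})\Big|\lesssim\Omega\coloneqq\beta KS+\sum_{i=n_0}^{n_0+M}\omega_i .$$
\end{lemma}
\begin{proof}
The multiples $t=a+b$ of $4g$ in $[n_0,n_0+M)$ correspond to a product set of pairs $(a,b)$. On this set let $\psi=\ell_{t+4g}-\ell_t$ and
\begin{align*}
\psi_1&=(\ell_{t+2g}-\ell_t)+(\ell'_{t+4g}-\ell'_{t+2g}),\\
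\psi_2&=(\ell_{t+g}-\ell_t)+(\ell'_{t+2g}-\ell'_{t+g})+(\ell_{t+3g}-\ell_{t+2g})+(\ell'_{t+4g}-\ell'_{t+3g}).
\end{align*}
Each bracket in $\psi_1$ is the change of one of the two functions $F$ under $b\mapsto b+2g$. So $\psi_1$ does not depend on $a$, by \eqref{eq:rectangle}. Each bracket in $\psi_2$ is a change under $a\mapsto a+g$, so $\psi_2$ does not depend on $b$.

By \eqref{eq:logs}, $\sum_{a,b}|\psi-\psi_i|\lesssim\Omega$ for $i=1,2$. Averaging $\psi_1-\psi_2$ over $a$ gives $\sum_{a,b}|\psi_1-\bar\psi|\lesssim\Omega$, where $\bar\psi$ is the mean of $\psi_2$. Thus $\sum_{a,b}|\psi-\bar\psi|\lesssim\Omega$, and the claim follows by adding up the increments $\psi$.
\end{proof}

\subsection{Completion of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
\emph{Step 1: the widths are small.} For $0\le j\le r$, let $G_j$ be the maximum of $\eps^2$ and the widths at multiples of $4^j$. Thus $G_j\le N$. Apply Lemma~\ref{lem:affine} to $[0,K]$ with $g=4^j$ and $S=G_j$. Since $|\ell_0|\lesssim\eps$ and $\ell_K=0$, we obtain
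$$|\hat u_n(\theta)|\lesssim\eps+N^{-1/200}G_j\qquad(4^{j+1}\mid n,\ |\theta|\le c_1/G_j).$$
Lemma~\ref{lem:gain} with $n'=K$ gives $s_n^2\lesssim G_j(\eps+N^{-1/200}G_j)\log N$. For $y_j=G_j/\eps^2\in[1,N]$, this implies
$$y_{j+1}^2\le\max\{y_j,\,N^{-1/250}y_j^2\}\le y_j^{2-1/250}.$$
Hence $y_r\le2$, that is, $s_n\le2\eps^2$ whenever $4^r\mid n$.

\emph{Step 2: near the origin the junctions agree at low frequencies.} Call $n$ \emph{clean} if $\omega_n\le1/\eps$. All but $4\eps^2$ junctions at most are clean. Let $T\in[\eps^5,4\eps^5)$ be a power of four. For $0\le j\le r+1$ put
$$K_j=K/T^{2j},\qquad\cJ_j=\{n\le K_j\mid n\text{ clean},\ 4^{r+j}\text{ divides }n\},\qquad S_j=\max_{n\in\cJ_j}s_n .$$
Since $T^{2r+2}=N^{6000c+o(1)}$ and $6000c<1/3000$, we have $K_{r+1}\ge4^{2r+1}\eps^6$. In particular $\cJ_{r+1}$ contains two consecutive multiples of $4^{2r+1}$. Their values of $nh$ differ by $N/Q$. So \eqref{eq:digit}, Lemma~\ref{lem:basic}(c) and Step 1 give
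$$1/16\le S_j\le2\eps^2 .$$
We claim that, for $0\le j\le r$,
\begin{equation}\label{eq:agree}
|\hat u_n(\theta)-\hat u_{n'}(\theta)|\lesssim1/\eps\qquad(n,n'\in\cJ_{j+1},\ |\theta|\le c_1/S_j).
\end{equation}

Let $M=K_j/T$. Each of $\cA$ and $\cB$ contains $\sqrt T$ multiples of $M$ below $K_j$. By averaging, we can choose $a_*$ and $b_*$ among them so that the sum of $\omega_i$ over the three intervals $[n_0,n_0+M]$, $n_0\in\{a_*,b_*,a_*+b_*\}$, is at most $24\eps/\sqrt T\le1/\eps$. Every multiple of $4^{r+j}$ in these intervals then lies in $\cJ_j$. So Lemma~\ref{lem:affine} applies with $g=4^{r+j}$, $S=S_j$ and $\Omega\lesssim1/\eps$.

For $n\in\cJ_{j+1}$ we have $n/M\le1/T$. Therefore $\ell_{n_0+n}=\ell_{n_0}+O(1/\eps)$ for all three values of $n_0$. By \eqref{eq:rectangle},
$$\ell_n=\ell_{a_*+n}+\ell_{b_*+n}-\ell_{a_*+b_*+n}=\ell_{a_*}+\ell_{b_*}-\ell_{a_*+b_*}+O(1/\eps).$$
The main term does not depend on $n$, and \eqref{eq:agree} follows from \eqref{eq:logs}.

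\emph{Step 3: the widths become comparable.} The numbers $t_j=\eps^{-1/2}+\min_{n\in\cJ_j}s_n$ are nondecreasing in $j$. Lemma~\ref{lem:gain} and \eqref{eq:agree} give $S_{j+1}^2\lesssim S_jt_{j+1}$, and so
$$S_{j+1}/t_{j+1}\lesssim\sqrt{S_j/t_j}.$$
As $S_0/t_0\le N$ and $2^r\ge\log N$, we conclude that $S_r\lesssim t_r$. Write $S=S_r\ge1/16$. There is then an absolute constant $0<d\le1/10$ such that
$$10dS\le s_n\le S\qquad(n\in\cJ_r).$$

\emph{Step 4: comparison with the endpoint.} Each of $\cA$ and $\cB$ contains at least $\eps^3$ multiples of $4^{2r+1}$ below $K_{r+1}$. Choosing at random, we find $a$ and $b$ with $a,b,a+b\in\cJ_{r+1}$. By \eqref{eq:rankone},
$$(\hat u_0-\hat u_a)(1+z\hat u_{a+b})=(\hat u_b-\hat u_{a+b})(1+z\hat u_a).$$
So \eqref{eq:agree} gives, whether or not the junction $0$ is clean,
\begin{equation}\label{eq:end}
|\hat u_0(\theta)-\hat u_a(\theta)|\lesssim1/\eps\qquad(|\theta|\le c_1/S).
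\end{equation}
At $\theta=0$ this shows that $\int u_a=O(1/\eps)$, by Lemma~\ref{lem:basic}(d). Lemma~\ref{lem:basic}(a) now gives $\int_{-\infty}^0u_a=s_a/2+O(1/\eps)$, and hence
\begin{equation}\label{eq:tail}
\int_{-N}^{-dS}u_a\ge2dS .
\end{equation}
In contrast, $u_0$ vanishes on the negative axis. We detect this difference using only the frequencies in \eqref{eq:end}.

Fix an integrable $\chi(y)\ge(1+y^2)^{-1}$ whose Fourier transform is supported in $[-c_1,c_1]$. A multiple of the convolution of $(1+y^2)^{-1}$ with a Fej\'er kernel will do. Since $|u_0|\le u_0+2$, Parseval's identity and \eqref{eq:end} give
\begin{equation}\label{eq:localmass}
\int\frac{|u_0(x)|}{1+(x/S)^2}\,dx\le\int(u_a(x)+2)\chi(x/S)\,dx+O(1/\eps)\le C_1S
\end{equation}
with $C_1$ absolute. Take $f$ from Lemma~\ref{lem:test} with $\kappa=d/(1+C_1)$; it does not depend on $N$. Put
$$\phi(x)=\int_{x/S}^{x/S+16N}|f(y)|^2dy .$$
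Then $\phi\ge0$ everywhere, $\phi\ge1$ on $[-N,-dS]$, and $\phi(x)\le\kappa/(1+(x/S)^2)$ for $x\ge0$. By \eqref{eq:tail} and \eqref{eq:localmass},
$$\int\phi\,(u_a-u_0)\ge2dS-\kappa S-\kappa C_1S=dS\ge d/16 .$$
On the other hand, $\hat\phi$ is supported in $|\theta|\le c_1/S$. Also $\|\hat\phi\|_1\lesssim\log N$, since the transform of an interval of length $16N$ is bounded by $\min\{16N,2/|\theta|\}$. So \eqref{eq:end} bounds the same integral by $O(\eps^{-1}\log N)=o(1)$. This contradiction shows that \eqref{eq:hyp} is impossible.
\end{proof}

\section{The $\ell_1$ projection in the $n$-by-$n$ model}\label{sec:l1}

The classical obstruction for equal dice compares the middle coordinate with the two extreme ones; see \cite[Lemma 3]{AHOW24}. Two further coordinates are enough to give the exact $\ell_1$ distance.

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
As observed in \cite{MM26}, the value $1/(2n-1)$ is attained by the factors $\frac12(1,0,\dots,0,1)$ and $(1,2,\dots,2)/(2n-1)$.

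For the lower bound put $d=n-1\ge2$, and multiply $\bm p$ by $2n-1$. We must show that $\bm r=\bm p*\bm q$ satisfies $\sum_i|r_i-1|\ge1$. The indices $0,1,d,d+1,2d$ are distinct. Let $\Pi=(p_d-p_0)(q_d-q_0)$. Since $r_d\ge p_0q_d+p_dq_0=r_0+r_{2d}-\Pi$,
\begin{equation}\label{eq:three}
|r_0-1|+|r_d-1|+|r_{2d}-1|\ge1-\Pi+2(r_{2d}-1)_+ .
\end{equation}
This suffices if $\Pi\le0$. Otherwise, after reversing both factors if necessary, $p_d>p_0$ and $q_d>q_0$. Put $t=\max\{p_0/p_d,\,q_0/q_d\}<1$. Then
$$\Pi\le(1-t)r_{2d}\le1-t+(r_{2d}-1)_+,\qquad r_1=p_0q_1+p_1q_0\le t(p_dq_1+p_1q_d)\le tr_{d+1}.$$
Hence $|r_1-1|+|r_{d+1}-1|\ge(1-r_1)+t(r_{d+1}-1)\ge1-t$. Adding this to \eqref{eq:three} completes the proof.
\end{proof}

\appendix

\section{The localization bound}\label{app:local}

We prove Proposition~\ref{prop:local} one binary digit at a time. Write $\ee(x)=e^{2\pi\ii x}$. The uniform law on $[0,1]$ has vanishing Fourier coefficients at the nonzero integers. The first lemma shows how these zeros are shared between two approximate factors.

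\begin{lemma}\label{lem:onedigit}
Let $\xi,\zeta\in[-2,2]$ be independent. Suppose the law of $s=\xi+\zeta$ is within $\delta$ in $W_1$ of the uniform law on $[0,1]$, where $\delta>0$ is sufficiently small. After possibly interchanging $\xi$ and $\zeta$, there is an integer $q\ge2$ such that $|\E\,\ee(j\xi)|\gtrsim1/|j|$ for all integers $|j|\le\delta^{-1/20}$ not divisible by $q$.
\end{lemma}
\begin{proof}
Let $R=\delta^{-1/4}$, and let $\xi_0,\zeta_0$ be the centered variables. For $1\le|j|\le R$ put $A_j=\E\,\ee(-j\xi)$, $B_j=\E\,\ee(-j\zeta)$ and
$$x_j=\E[\xi_0\ee(-js)]=B_j\E[\xi_0\ee(-j\xi)],\qquad y_j=\E[\zeta_0\ee(-js)]=A_j\E[\zeta_0\ee(-j\zeta)].$$
Testing the law of $s$ against Lipschitz functions gives
$$A_jB_j=O(\delta|j|),\qquad x_j+y_j=\gamma_j+O(\delta|j|),\qquad\gamma_j\coloneqq\frac{\ii}{2\pi j}.$$
Put $j$ in $\cS$ if $|x_j|>|y_j|$, and in $\cT$ otherwise. Both sets are symmetric about zero. For $j\in\cS$ we get $|B_j|\gtrsim|x_j|\gtrsim1/|j|$, hence $A_j=O(\delta j^2)$ and $x_j=\gamma_j+O(\delta j^2)$. The same holds on $\cT$ with the roles exchanged. We may assume $1\in\cT$.

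Let $f(s)=\sum_{j\in\cS}\gamma_j\ee(js)$ and $g(s)=\sum_{j\in\cT}\gamma_j\ee(js)$, which are real. Expanding the squares and using $\sum_{j\ne0}|\gamma_j|^2=1/12$, we find
$$\E(\xi_0-f(s))^2+\E(\zeta_0-g(s))^2=\Var s-\sum_{1\le|j|\le R}|\gamma_j|^2+O(\delta R^2)=O(1/R).$$
Thus $\E|\xi_0^2-f(s)^2|\lesssim R^{-1/2}$. For $t\in\cT$, independence gives $|\E[\xi_0^2\ee(-ts)]|\lesssim|B_t|\lesssim\delta R^2$. Replacing $\xi_0$ by $f(s)$, and then $s$ by a uniform variable, yields
\begin{equation}\label{eq:signsum}
\Big|\sum_{i\in\cS,\ t-i\in\cS}\frac1{i(t-i)}\Big|\lesssim R^{-1/2}\qquad(t\in\cT).
\end{equation}

If $\cS$ does not meet $[1,R^{1/5}]$, any $q$ will do. Otherwise let $q\ge2$ be its least positive element. Suppose that $\cS\cap[1,R^{1/5}]$ contains a non-multiple of $q$, and let $j$ be the least one. Then $t=j-q$ is a smaller positive non-multiple, so $t\in\cT$. A positive term in \eqref{eq:signsum} would express $t$ as a sum of two positive elements of $\cS$ below $j$. These are multiples of $q$, so there is no such term. But the term $i=j$ equals $-1/(jq)\le-R^{-2/5}$, contradicting \eqref{eq:signsum}. Hence every non-multiple $j$ of $q$ with $|j|\le R^{1/5}$ lies in $\cT$, where $|A_j|\gtrsim1/|j|$.
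\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $Z_1=X/N$ and $Z_2=Y/N$, so that
\begin{equation}\label{eq:short}
0\le Z_i\le\frac i3-\frac1{3N}.
\end{equation}
Let $V$ be independent of these, with a fixed smooth even density supported in $[-1,1]$. Let $\phi_i$ be the density of $Z_i+\tau V$. For $d=1,2,4,\dots,K$, let $\alpha_1$ and $\alpha_2$ be the laws of $\sum2^{-l}\epsilon_l$ over even and over odd $l$ respectively, where $2\le2^l\le d$ and the $\epsilon_l$ are independent fair bits. Put $l_i=i/3-\max\supp\alpha_i$. Then $\{l_1,l_2\}=\{1/(3d),2/(3d)\}$, and when $d$ is doubled the new bit goes to the index with the larger $l_i$.

We prove by induction on $d$ that there are functions $\psi_i\ge0$, supported in $[-\tau,l_i+\tau]$, with
\begin{equation}\label{eq:induct}
\|\phi_i-\alpha_i*\psi_i\|_1\le\eta\coloneqq d^2N^{-1.9}.
\end{equation}
The case $d=1$ is trivial, and the case $d=K$ implies the proposition. Assume \eqref{eq:induct} for some $d<K$.

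\emph{The remainders have a nearly uniform sum.} Let $Z_i'$ be the representative of $Z_i$ modulo $1/d$ in $[-0.1/d,\,0.9/d)$. By \eqref{eq:induct}, $Z_i+\tau V$ is within $O(\eta)$ in total variation of an independent sum of a variable with law $\alpha_i$ and a remainder in $[-\tau,l_i+\tau]$. That remainder is within $O(\eta)$ in total variation of $Z_i'+\tau V$. Hence $\Var Z_i=\Var\alpha_i+\Var Z_i'+O(\eta)$. Since $\alpha_1*\alpha_2$ is uniform on $\{0,1/d,\dots,1-1/d\}$, the variable $S=d(Z_1'+Z_2'-\E Z_1'-\E Z_2')$ satisfies
$$\E S^2=\tfrac1{12}+O(d^2/N).$$
Modulo one, $S$ is a translate of $d(X+Y)/N$. By \eqref{eq:hyp} we can therefore couple $S$ with a uniform $W\in[-\frac12,\frac12)$ and a bounded integer variable $I$ so that $\E|S-W-I|\lesssim d/N$. Then $\E[(W+I)^2-W^2]\lesssim d^2/N$, and the integrand is at least $1-2|W|$ when $I\ne0$. Consequently $\mathbb P[I\ne0]\le t+O(d^2/(tN))$ for all $t>0$. Taking $t=dN^{-1/2}$ gives $W_1(S,W)\le N^{-1/3}$.

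\emph{One summand is nearly periodic.} Apply Lemma~\ref{lem:onedigit}, with $\delta=N^{-1/3}$, to $d(Z_1'-\E Z_1')$ and $d(Z_2'-\E Z_2')+\frac12$. We obtain an index $i$ and $q\ge2$ such that $|\E\,\ee(djZ_{3-i})|\gtrsim1/|j|$ whenever $|j|\le N^{1/60}$ and $q\nmid j$. By \eqref{eq:hyp}, $|\E\,\ee(dj(Z_1+Z_2))|\lesssim d|j|\eps/N^2$ for these $j$, so
$$|\E\,\ee(djZ_i)|\lesssim dj^2\eps/N^2 .$$
The sum of $|\E\,\ee(dj\tau V)|$ over $|j|>N^{1/60}$ is $O(N^{-10})$, because $V$ has a smooth density. Summing Fourier coefficients, we see that the periodization of $\phi_i$ modulo $1/d$ changes by at most $N^{-1.9}$ in $L^1$ under translation by any multiple of $1/(qd)$. By \eqref{eq:induct}, the periodization $\bar\psi$ of $\psi_i$ changes by at most $3\eta$.

The function $\bar\psi$ has mass at least $1-\eta$, and vanishes on an arc of length $1/d-l_i-2\tau\ge0.33/d$. If this length exceeded $1/(qd)$, then seven translates of the arc by multiples of $1/(qd)$ would cover the circle, and $\bar\psi$ would have mass at most $21\eta$. Hence $l_i=2/(3d)$ and $q\in\{2,3\}$.

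Replace $\bar\psi$ by the minimum of its $q$ translates. This is exactly periodic, is at most $\bar\psi$, and has lost mass at most $3(q-1)\eta$. So $\psi_i$ is within $3(q-1)\eta$ of $\alpha*\psi$, where $\alpha$ is uniform on $\{0,\frac1{qd},\dots,\frac{q-1}{qd}\}$ and $\psi\ge0$ is supported in $[-\tau,\,l_i-\frac{q-1}{qd}+\tau]$. If $q=2$, this is \eqref{eq:induct} for $2d$, with error $4\eta$.

\emph{The radix three is impossible.} If $q=3$, then $\psi$ is supported in $[-\tau,\tau]$. The law $\alpha_i*\alpha$ is carried by $(3d)^{-1}\Z$ and has equal atoms, of mass at least $1/(3d)$, at $0$ and $i/3$. Therefore the integrals
$$\int_{-\tau}^\tau x\phi_i(x)\,dx\qquad\text{and}\qquad\int_{-\tau}^\tau x\phi_i(i/3+x)\,dx$$
differ by $O(\eta)$. The events $\{|Z_i+\tau V|\le\tau\}$ and $\{Z_i\le2\tau\}$ differ with probability $O(\eta)$, because $\phi_i$ has mass $O(\eta)$ on $(\tau,3\tau]$. So the first integral equals $\E[Z_i;\,Z_i\le2\tau]+O(\eta)\ge-O(\eta)$. Similarly, by \eqref{eq:short}, the second equals
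$$\E[Z_i-i/3;\,Z_i\ge i/3-2\tau]+O(\eta)\le-\frac1{10dN}+O(\eta).$$
This is a contradiction, as $\eta=o(1/(dN))$.
\end{proof}

\section{Supplementary lemmata}

\begin{lemma}\label{lem:moments}
Let $I$ be an interval of length $\ell$, let $I^+$ be its $3\ell/k^2$-neighbourhood, and let $d\in\{1,2\}$. Suppose a linear functional on the polynomials of degree less than $k$ satisfies $|\Phi(P)|\le M\max_{I^+}|P^{(d)}|$. Then $\Phi(P)=\int_IPf$ for some function $f$ with $|f|\lesssim Mk^{2d+2}\ell^{-d-1}$.
\end{lemma}
\begin{proof}
Markov's inequality (see \cite{BE95}) states that $\max_I|P'|\le(2k^2/\ell)\max_I|P|$. Iterating it and expanding at the endpoints of $I$ gives $\max_{I^+}|P^{(d)}|\le e^6(2k^2/\ell)^d\max_I|P|$. It also shows that $|P|\ge\frac12\max_I|P|$ on a subinterval of length $\ell/(4k^2)$, so $\max_I|P|\le8k^2\ell^{-1}\int_I|P|$. Thus $\Phi$ has norm $O(Mk^{2d+2}\ell^{-d-1})$ on a subspace of $L^1(I)$, and the Hahn--Banach theorem supplies $f$.
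\end{proof}

\begin{lemma}\label{lem:highpass}
Let $k=\lceil10\log N\rceil$. If a signed measure $\pi$ on $[-2\sigma,2\sigma]$ annihilates the polynomials of degree less than $k$, then $\|\pi*\gamma_\sigma\|\le2^k\|\pi\|/k!\le N^{-10}\|\pi\|$.
\end{lemma}
\begin{proof}
By Taylor's formula with integral remainder, $\pi$ is the $k$th distributional derivative of a function of $L^1$ norm at most $(2\sigma)^k\|\pi\|/k!$. Move the derivatives to $\gamma_\sigma$, whose $k$th derivative is a measure of norm at most $\sigma^{-k}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $c_1,d\in(0,1]$ and $\kappa>0$. There is $f\in L^2(\R)$, with Fourier transform supported in $[-c_1/2,c_1/2]$, such that
$$\int_{-d}^0|f(y)|^2dy\ge1,\qquad\int_0^\infty(1+y^2)|f(y)|^2dy\le\kappa .$$
\end{lemma}
\begin{proof}
The Fourier transform of a nonzero $L^2$ function supported on a half-line cannot vanish on an interval; this is the uniqueness theorem for $H^2$ (see \cite{Koo98}). Hence the functions $F\in L^2(\R)$ with transform supported in $[-c_1/4,c_1/4]$ are dense in $L^2(-d,\infty)$. Choose such an $F$ close to a large multiple of $\bm 1_{[-d,0]}$, and put $f(y)=F(y)\sin(c_1y/4)/y$. The second factor is bounded below on $[-d,0]$, and its square is $O(1/(1+y^2))$.
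\end{proof}

\end{document}
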